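\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\bx}{{\bf x}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bU}{{\bf U}}
\begin{document}

\title{Convergence by Averaging for Distributed Gradient Descent in the Interpolation Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each node of a connected graph holds one sample of a least squares problem, and that all samples can be fit exactly. Mitra (2018) showed that gradient descent with an elastic penalty between neighbors converges linearly, at a rate $1-\frac{\eta}{n}\lambda_{min}(H)<R<1$. His argument estimates an extreme eigenvalue of a block matrix built from the samples and the graph Laplacian.

We give a more elementary proof. In one step of the algorithm, each node moves to a weighted average of its own position, its mirror image in the hyperplane defined by its sample, and the positions of its neighbors. Both bounds on $R$, including their strictness, then follow from one fact: the square of a mean is less than the mean of the squares, unless the points being averaged coincide. The admissible step sizes are read off from the weights, and a rescaling extends the result to all step sizes for which it is true.
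\end{abstract}

\begin{IEEEkeywords}
Interpolating limit; Distributed Gradient Descent; Consensus; Reflections.
\end{IEEEkeywords}

\section{Introduction}

When a model can fit every label, the losses of the individual samples share a minimizer. Stochastic gradient descent can then converge exponentially with a constant step \cite{ma}. Mitra \cite{mitra} found a corresponding effect in distributed gradient descent (DGD): a finite penalty on disagreement between neighbors brings all nodes to an exact solution, exponentially fast. The purpose of this paper is to simplify the proof of that theorem.

{\it The algorithm:} Let $n$ nodes be joined by a connected undirected graph. We write $j\sim i$ for neighbors and $k_i$ for the degree of $i$. Node $i$ stores a sample $\bx_i\in\mathbb{R}^d$, a label $y_i$ and a parameter vector $\bw_i$. The samples are not all zero. Interpolation means that some $\bw^*$ satisfies $y_i=\bx_i\cdot\bw^*$ for every $i$. Given $\eta,\mu>0$, the nodes take unit gradient steps on
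\[
\frac{\eta}{2}\sum_i (y_i-\bx_i\cdot\bw_i)^2+\frac{\mu}{2}\sum_{\langle i,j\rangle}|\bw_i-\bw_j|^2 ,
\]
where the second sum is over edges. One step sends the error $\bu_i=\bw_i-\bw^*$ to
\begin{equation}
\label{dgd}
\bu_i'=\bu_i-\eta(\bx_i\cdot\bu_i)\bx_i+\mu\sum_{j\sim i}(\bu_j-\bu_i).
\end{equation}

{\it The rate:} Let $H=\sum_i\bx_i\bx_i^T$, and let $\lambda=\lambda_{min}(H)$ be its smallest nonzero eigenvalue. As in \cite{mitra}, we keep only the components of the errors in the span $S$ of the samples. Eq.~(\ref{dgd}) defines a symmetric linear map $M:\bU\mapsto\bU'$ on the vectors $\bU=(\bu_1,\dots,\bu_n)\in S^n$, with $|\bU|^2=\sum_i|\bu_i|^2$. The rate is
\[
R=\max_{|\bU|=1}|M\bU| .
\]
The error after $t$ steps is at most $R^t$ times the initial error. Since $M$ is symmetric, this bound is attained.

{\it Theorem:} (a) If
\begin{equation}
\label{step}
\eta|\bx_i|^2+2\mu k_i<2\quad\text{for every } i,
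\end{equation}
then
\begin{equation}
\label{rate}
1-\frac{\eta}{n}\lambda\;\le\;R\;<\;1 .
\end{equation}

(b) For all $\eta,\mu>0$, the largest eigenvalue $\rho$ of $M$ satisfies $1-\frac{\eta}{n}\lambda\le\rho<1$. Consequently (\ref{rate}) holds if and only if $M$ has no eigenvalue $\le-1$.

In both parts the lower bounds are strict, unless all the samples are equal up to sign.

\section{Relation to previous work}

The simplest earlier argument that we know is the one in \cite{mitra}. It expands the quadratic form of $I-M$ as a sum of squares, shows that the squares cannot all vanish, and applies the variational principle to bound $\rho$. The same positive definiteness argument was given earlier by Kar, Moura and Ramanan \cite[Lemma 5]{kar}, for distributed estimation. Shi, Anderson and Helmke \cite{shi} treat the continuous time version of (\ref{dgd}), including switching graphs. Quantitative rates for DGD with local updates under interpolation, which require longer arguments, can be found in \cite{wu}.

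{\it Ideas borrowed here:} Solving linear equations by averaging mirror images is Cimmino's method \cite{cimmino}. Summing a convexity inequality over the nodes of a network is standard in the study of consensus, see Nedi\'c, Ozdaglar and Parrilo \cite[Lemma 3]{nedic}. Maps that strictly shrink the error except at their fixed points are called paracontractions, and Fullmer and Morse \cite{fullmer} use them to analyze distributed algorithms. In \cite{nedic,fullmer} a node first averages and then applies a local map. Our contribution is to write the whole step (\ref{dgd}) as a single average, and to obtain both sides of (\ref{rate}) from the same inequality. We keep two steps of \cite{mitra}: a common error orthogonal to all samples must vanish, and the lower bound is tested on a state in which all nodes agree.

\subsection{The statement of the convergence theorem}

The argument of \cite{mitra} concerns $\rho$, and its conclusion is stated as (\ref{rate}) with two strict inequalities. Our formulation makes three points explicit. Examples with two nodes and one edge show that each is needed, so that nothing true has been given up.

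{\it Step sizes:} No restriction on $\eta,\mu$ is stated in \cite{mitra}. Take $\bx_1,\bx_2$ orthonormal and $\mu=\eta$. Then $I-M$ splits into two copies of
\[
\eta\begin{pmatrix}2&-1\\-1&1\end{pmatrix},
\]
so $M$ has eigenvalues $1-\eta(3\pm\sqrt5)/2$. At $\eta=1$ the iteration diverges, although $\rho<1$. A proof of convergence must therefore exclude overshooting as well.

{\it Normalization:} In \cite{mitra}, $H$ is first defined as the mean of the $\bx_i\bx_i^T$, but the calculation leading to (\ref{rate}) treats it as their sum. The sum is the correct reading. In the example above, $\eta=1/2$ gives $R=(1+\sqrt5)/4<7/8$, while the mean would give $7/8$ as a lower bound. In terms of the mean $H/n$, the correct lower bound is $1-\eta\lambda_{min}(H/n)$.

{\it Strictness:} If $\bx_1=\bx_2$ is a unit vector, then $\lambda=2$ and $M$ has eigenvalues $1-\eta$ and $1-\eta-2\mu$. For small steps $R=\rho=1-\frac{\eta}{n}\lambda$, so the exception in the theorem does occur. This example also shows that the constant on the right of (\ref{step}) cannot be increased.

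\section{Distributed GD as Averaging with Mirror Images}

{\it The averaging inequality:} If $\bz=\sum_s p_s\bz_s$, with weights $p_s\ge0$ that sum to one, then
\begin{equation}
\label{avg}
|\bz|^2\le\sum_s p_s|\bz_s|^2 ,
\end{equation}
and equality forces $\bz_s=\bz$ whenever $p_s>0$. Indeed, the two sides differ by $\sum_s p_s|\bz_s-\bz|^2$.

{\it Notation:} Let $\tilde\bu_i=\bu_i-2(\bx_i\cdot\bu_i)\bx_i/|\bx_i|^2$ be the mirror image of $\bu_i$ in the hyperplane orthogonal to $\bx_i$, with $\tilde\bu_i=\bu_i$ if $\bx_i=0$. It has the same length as $\bu_i$, and it equals $\bu_i$ exactly when $\bx_i\cdot\bu_i=0$.

{\it Proof outline:} We apply (\ref{avg}) at each node for the upper bound, and across the nodes for the lower bound.

{\it Upper bound:} With $a_i=\eta|\bx_i|^2/2$, Eq.~(\ref{dgd}) reads
\begin{equation}
\label{mirror}
\bu_i'=(1-a_i-\mu k_i)\,\bu_i+a_i\tilde\bu_i+\mu\sum_{j\sim i}\bu_j .
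\end{equation}
The weights sum to one, and (\ref{step}) says that the first is positive. By (\ref{avg}),
\[
|\bU'|^2\le\sum_i\Bigl[(1-\mu k_i)|\bu_i|^2+\mu\sum_{j\sim i}|\bu_j|^2\Bigr]=|\bU|^2 ,
\]
since $j$ is a neighbor of $k_j$ nodes. Equality requires every $\bu_i$ to coincide with its neighbors and with its mirror image. The graph being connected, the $\bu_i$ are then a single vector of $S$ orthogonal to all the samples, so $\bU=0$. Thus $|M\bU|<1$ on the compact unit sphere, and $R<1$.

{\it Lower bound:} Start every node at a unit vector $\bv\in S$ with $H\bv=\lambda\bv$. The new errors $\bu_i'=\bv-\eta(\bx_i\cdot\bv)\bx_i$ have mean $(1-\frac{\eta}{n}\lambda)\bv$. By (\ref{avg}),
\[
R^2\ge\frac1n\sum_i|\bu_i'|^2\ge\Bigl(1-\frac{\eta}{n}\lambda\Bigr)^2 .
\]
Equality requires every $\bu_i'$ to equal the mean, that is $(\bx_i\cdot\bv)\bx_i=\frac{\lambda}{n}\bv$. In that case $\bx_i=\pm\sqrt{\lambda/n}\,\bv$ for all $i$. This proves (a), with its strictness.

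{\it Convergence rate for arbitrary step sizes:} Replacing $(\eta,\mu)$ by $(\epsilon\eta,\epsilon\mu)$ replaces $M$ by $I-\epsilon(I-M)$. For small $\epsilon>0$ condition (\ref{step}) holds, and this symmetric map has positive eigenvalues, so its rate is $1-\epsilon(1-\rho)$. Part (a) gives
\[
0<1-\rho\le\frac{\eta}{n}\lambda ,
\]
with the same strictness. Finally, $R$ is the largest absolute value of an eigenvalue of $M$. Hence $R\ge\rho$, and $R<1$ exactly when no eigenvalue is $\le-1$. This proves (b). \hfill$\square$

\section{Conclusion and Discussion}

The convergence of DGD in the interpolating limit has been reduced to the identity (\ref{mirror}) and two uses of (\ref{avg}).

\begin{itemize}
\item The proof of (a) uses no Laplacian, no block quadratic form and no eigenvalue of $M$. The spectrum of $M$ is needed only in (b), which is a statement about that spectrum.

\item For the inequality $\rho<1$ alone, the argument of \cite{kar,mitra} is about as short as ours. The saving is in the complete theorem. The spectral route needs one more estimate to keep the other end of the spectrum above $-1$, and one more argument to make the lower bound strict. Here an average cannot overshoot, and strictness is the equality case of an inequality already used.

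\item Each node can check (\ref{step}) from its own sample and its own degree.
\end{itemize}

The proof of (a) never uses the symmetry of $M$. It applies unchanged to a connected directed graph in which each node sends to as many nodes as it hears from, if $j\sim i$ is read as ``$j$ sends to $i$''. In that setting $R^t$ is an upper bound on the relative error, and need not be attained.

The components of the errors outside $S$ can also be included. Choose $\bw^*$ to be the interpolant nearest to the mean of the initial $\bw_i$. Then $\sum_i\bu_i\in S$ initially, and (\ref{dgd}) preserves this condition. On the subspace of $(\mathbb{R}^d)^n$ so defined, an error common to all nodes still lies in $S$, which is all that the upper bound required. Under (\ref{step}), every node therefore converges exponentially to this $\bw^*$ from an arbitrary start, possibly at a slower rate than $R$. The same limit was identified in continuous time in \cite[Theorem 5]{shi}.

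Like the proof in \cite{mitra}, ours gives no explicit lower bound on the gap $1-R$.

\begin{thebibliography}{9}

\bibitem{ma}
S.~Ma, R.~Bassily and M.~Belkin, ``The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning,'' arXiv:1712.06559, 2017.

\bibitem{mitra}
P.~P. Mitra, ``Fast convergence for stochastic and distributed gradient descent in the interpolation limit,'' arXiv:1803.02922, 2018.

\bibitem{kar}
S.~Kar, J.~M.~F. Moura and K.~Ramanan, ``Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication,'' arXiv:0809.0009, 2008.

\bibitem{shi}
G.~Shi, B.~D.~O. Anderson and U.~Helmke, ``Network flows that solve linear equations,'' arXiv:1510.05176, 2015.

\bibitem{wu}
T.~Wu, Z.~Li and Y.~Sun, ``The effectiveness of local updates for decentralized learning under data heterogeneity,'' arXiv:2403.15654, 2024.

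\bibitem{cimmino}
G.~Cimmino, ``Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari,'' {\it La Ricerca Scientifica}, ser.~II, vol.~9, pp.~326--333, 1938.

\bibitem{nedic}
A.~Nedi\'c, A.~Ozdaglar and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' arXiv:0802.3922, 2008.

\bibitem{fullmer}
D.~Fullmer and A.~S. Morse, ``A distributed algorithm for computing a common fixed point of a finite family of paracontractions,'' arXiv:1703.05233, 2017.

\end{thebibliography}

\end{document}
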